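# Repeated Best-Response Dynamics Denoises with Fewer Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ low-power sensors in the unit ball of $\mathbb R^d$, each reporting its side of an unknown boundary with a small advantage $\gamma$ over a coin flip. Balcan, Berlind, Blum, Cohen, Patnaik and Song showed that one majority vote among sensors within distance $r$ prepares such a network for active learning, provided each sensor has on the order of $\gamma^{-2}\log N$ neighbors. We ask whether repeating the same vote lets a sparser network succeed. For small $r$ and $\gamma$ it does, in every fixed dimension $d\ge2$. With $O(\gamma^{-2})$ neighbors, every sensor outside a band of width $O(r)$ around a central linear separator becomes correct. With only $O(\gamma^{-2}/\log\min\{1/r,1/\gamma\})$ neighbors, all but an arbitrarily small constant fraction become correct, although a single neighborhood then carries almost no information. Neither result holds for one round or in dimension one.

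## 1 Introduction

Active learning can locate a decision boundary from very few labels, but it loses this advantage when labels are nearly random. Balcan et al. [1] proposed a remedy for sensor networks. Before a distant center makes any queries, the sensors play a consensus game in which each adopts the majority label of those near it. The center then runs an active learner, such as that of [2], on the cleaned labels.

Suppose $N$ sensors are placed uniformly in the unit ball, communicate up to distance $r$, and are each correct with probability at least $\frac12+\gamma$. The main denoising theorem of [1] (Theorem 2 there) says that if
$$N\ \ge\ \frac{2}{(r/2)^d\gamma^2}\,\ln\frac1{(r/2)^d\gamma^2\delta}+1,$$
then with probability $1-\delta$ one synchronous round corrects every sensor at distance at least $r$ from the separator. One round needs both the factor $\gamma^{-2}$ and a logarithm. It is not evident that further rounds help. After the first round the errors form solid patches, and a sensor inside a patch hears its own mistake repeated.

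We show that further rounds do help, with no change to the update rule.

- **Every sensor (Theorem 1).** The logarithm can be removed. For a separator through the center, $N\ge C/(r^d\gamma^2)$ suffices after polylogarithmically many rounds, provided $Nr^d$ and $1/r$ are at least polylogarithmic. For any constant $\lambda>0$, the margin is $\lambda r$ when all sensors have the same noise rate, and $(1+\lambda)r$ in general.
- **Most sensors (Theorem 3 and Corollary 1).** The logarithm can be moved to the denominator. If $r,\gamma\le\epsilon^C$, the expected fraction of wrong sensors falls to $\epsilon$ as soon as
$$N\ \ge\ \frac{C\ln^2(1/\epsilon)}{r^d\gamma^2\,\ln\min\{1/r,1/\gamma\}}.$$

Our constants depend on $d$ and are not optimized. The gain is in the number of sensors needed for a given radius and noise rate, and it is paid for in rounds.

### 1.1 Related Work

We know of no earlier reduction in the order of the sensor density required in [1]. Majority dynamics amplifies a bias of order $k^{-1/2}$ on good $k$-regular expanders [3], and much smaller biases on trees [4] and Erdős–Rényi graphs [5]. Those arguments use expansion or independence between neighborhoods, which geometric graphs lack. On lattices, consensus has been proved for large bias [6] and in high dimension [7]. Bierwirth and Lengler [8] study interfaces in a mean-field model of spatial networks.

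The continuum form of the majority vote is threshold dynamics [9], or median filtering, which approximates mean curvature flow [10, 11]. Hairer, Lê and Rosati [12] derive that flow from random initial data for the Allen–Cahn equation. Physical theories of coarsening predict that a small bias is amplified [13].

Several of our tools are borrowed. Theorem 1 uses a multiscale scheme in the spirit of [6]. In Theorem 3, inequality (3) is a discrete relative of the gradient estimates of [14]. Coupling random walks on two surfaces to make them meet is Neel's idea [15], and we use the mirror coupling of [16]. The use of symmetry in Lemma 8 resembles Zhang's argument in planar percolation. Lemma 7 combines Talagrand's inequality [17], proved as in [18], with the averaging trick of [19]; see [20] for exponential tails of this kind.

## 2 Setup

The model is that of [1]. The positions of the $N$ sensors are independent and uniform in the unit ball. Given the positions, each sensor independently starts with the correct label with probability at least $\frac12+\gamma$. The noise is *uniform* if this probability is exactly $\frac12+\gamma$ for every sensor. Sensors within distance $r$ are neighbors. In one *round*, all sensors simultaneously adopt the majority label of their neighbors, with ties broken arbitrarily. We write $m=Nr^d$ for the typical number of neighbors.

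The dimension $d\ge2$ is fixed unless stated otherwise. The positive constants $c,C$ may change from line to line. They depend only on $d$, and in Section 3.1 also on $\lambda$.

Theorems are stated in the original units. **In lemmas and proofs, lengths are measured in units of $r$.** The sensors then lie in $\Omega=B(0,R)$ with $R=1/r$. We write $B=B(0,1)$ and $|\cdot|$ for volume. The neighborhood $\mathcal N_x=B(x,1)\cap\Omega$ is convex and has volume at least $2^{-d}|B|$.

### 2.1 The consensus game as a median filter

For continuous $f$, let $\operatorname{Med}f(x)$ be the largest $a$ such that $f\ge a$ on at least half of $\mathcal N_x$. Let $T$ be a sufficiently large integer, which will bound the number of rounds, and put
$$\Lambda=T^{d+2},\qquad \kappa=T^{-3},\qquad \sigma=T^{-d(d+5)-1}.$$
We assume $m\ge T^{C_0}$ for a large constant $C_0$.

Tile space by cubes of side $\sigma$. The placement is *even* on a region if every cube meeting the region holds at most $(1+\sigma)m\sigma^d/|B|$ sensors, and at least $(1-\sigma)m\sigma^d/|B|$ if the cube lies in $\Omega$. By Chernoff bounds, a given cube violates this with probability at most $e^{-T}$.

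**Lemma 1.** *Let $x$ be a sensor, let the placement be even on $\mathcal N_x$, and let $f$ be $\Lambda$-Lipschitz there. Suppose all but at most $\sigma m$ of the neighbors of $x$ holding a given label satisfy $f\ge a$. If $x$ holds that label after the next round, then $\operatorname{Med}f(x)\ge a-2\kappa$.*

**Proof:** At least half of the neighbors hold the label, and the cubes meeting $\partial\mathcal N_x$ have total volume at most $C\sigma$. So the cubes inside $\mathcal N_x$ that contain a sensor with $f\ge a$ have volume at least $|\mathcal N_x|/2-C\sigma$. On these cubes $f\ge a-\kappa$.

If $f\ge a-2\kappa$ on all of $\mathcal N_x$, we are done. Otherwise $f$ takes the value $a-3\kappa/2$ in $\mathcal N_x$. It then lies in $(a-2\kappa,a-\kappa)$ on a set of volume at least $c(\kappa/\Lambda)^d=cT\sigma$, which makes up the deficit. ∎

The next lemma describes the effects of the boundary of $\Omega$ and of curvature.

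**Lemma 2.** *Let $x\in\Omega$, $p\in\mathbb R^d$ and $\mu\ge0$. Let $q$ be the median of $p\cdot z$ over $z\in\mathcal N_x-x$.*

*(a) If a hyperplane bisects $\mathcal N_x$, the slab of width $w\le1$ on either side of it contains volume at least $cw$ of $\mathcal N_x$.*

*(b) If $|x|\le R-1$ then $q=0$. Otherwise $q\le(-p\cdot x/|x|)_+$.*

*(c) The median of $p\cdot z-\mu|z|^2$ is at most $q-c_0\mu$, where $c_0=c_0(d)>0$.*

**Proof:** (a) Let the hyperplane be $\{y\cdot e=s_0\}$ with $|e|=1$. By the Brunn–Minkowski inequality, $V(s)=|\mathcal N_x\cap\{y\cdot e\ge s\}|^{1/d}$ is concave where it is positive. Since $V(s_0-2)=2^{1/d}V(s_0)$, we get $V(s_0+w)\le(V(s_0)-cw)_+$.

(b) The first claim follows from symmetry. If $p\ne0$ and $p\cdot x\ge0$, reflection in $\{p\cdot z=0\}$ maps the part of $\mathcal N_x-x$ with $p\cdot z>0$ into $\mathcal N_x-x$, so $q\le0$. If $p\cdot x<0$, remove the radial component of $p$. This changes $q$ by at most $|p\cdot x|/|x|$.

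(c) By continuity assume $p\neq0$ and $\mu>0$. For a small constant $\rho$, put $w=\min\{1,\rho^2\mu/|p|\}$. Inside $\mathcal N_x-x$, compare
$$H=\{p\cdot z\ge q\}\quad\text{with}\quad E=\{p\cdot z-q\ge\mu(|z|^2-\rho^2)\}.$$
The set $E\setminus H$ lies in $B(0,\rho)$ and in a slab of width $\rho^2\mu/|p|$, so its volume is at most $C\rho^{d-1}w$. The set $H\setminus E$ contains the part of the slab in (a) outside $B(0,2\rho)$, so its volume is at least $cw-C\rho^{d-1}w$. As $d\ge2$, a small $\rho$ gives $|E|<|H|$. Take $c_0=\rho^2$. ∎

## 3 Analysis of the repeated dynamics

### 3.1 Denoising every sensor

**Theorem 1.** *For $d\ge2$ and $\lambda\in(0,1]$ there is a constant $C$ with the following property. Suppose the target is a linear separator through the center,*
$$N\ge\frac{C}{r^d\gamma^2},\qquad\text{and}\qquad\min\{Nr^d,1/r\}\ge\ln^C(4N/\delta).$$
*Then there is a deterministic $t\le\ln^C(4N/\delta)$ such that, with probability at least $1-\delta$, after $t$ rounds every sensor at distance at least $(1+\lambda)r$ from the separator is correct. For uniform noise, the same holds at distance at least $\lambda r$.*

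The second condition on $Nr^d$ follows from the first once $1/\gamma$ is a large enough power of $\ln(4N/\delta)$.

Let the target be $\operatorname{sign}(y_1)$. The key lemma says that a few pockets of errors dissolve and barely displace the boundary.

**Lemma 3.** *There is an integer $A\ge2$ such that the following holds for all large integers $L$ with $t=L^A\le T$. Let $R\ge T^4$, and let the placement be even on $\Omega$. Let $\ell(y)$ be either the constant $1$ or $y_1-a$ with $0\le a\le2$. Fix a sensor $x$ and at most $L$ balls of radius $L$. Suppose every negative sensor $y\in B(x,t)$ either has $\ell(y)\le0$, or has $\ell(y)\le L$ and lies in one of the balls. If $x$ is negative $t$ rounds later, then $\ell(x)\le1/L$.*

**Proof:** Let $e=x/|x|$ (any unit vector if $x=0$), and let $\Pi$ be the hyperplane tangent to $\Omega$ at $Re$. Let $z_i$ run over the centers of the balls and their mirror images in $\Pi$. With $\alpha=c_0/10$ and $\tau\ge\tau_0=L^8$, define
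$$g^{i}_\tau(y)=2L\Big(\frac{\tau_0}{\tau}\Big)^{\alpha}e^{-|y-z_i|^2/(10\tau)},\qquad g_\tau=\sum_ig^i_\tau,\qquad f_\tau=g_\tau-\ell .$$
Initially $f_{\tau_0}\ge0$ at every negative sensor in $B(x,t)$. We have $g_\tau\le4L^2(\tau_0/\tau)^\alpha$ and $|\nabla g_\tau|\le1$. The third spatial derivatives of $g_\tau$, and $\partial_\tau^2g_\tau$, are $O(L^2\tau^{-3/2})$.

Fix $y\in B(x,t)\cap\Omega$ with $\ell(y)\le5L^2$. Put
$$\mu=\frac{g_\tau(y)}{10\tau},\qquad b=\sum_i\frac{g_\tau^i(y)\,|y-z_i|^2}{(10\tau)^2}.$$
At $y$ we have $\nabla^2g_\tau\preceq(4b-2\mu)I$ and $\partial_\tau g_\tau=10b-c_0\mu$. So for $|z|\le1$ and $p=\nabla f_\tau(y)$,
$$f_\tau(y+z)\le f_\tau(y)+p\cdot z-\mu|z|^2+2b+CL^2\tau^{-3/2}.$$

Suppose $|y|>R-1$. Then $y$ is within distance $2$ of $\Pi$, and $y/|y|$ is within $CT/R$ of $e$. Since $\partial_eg_\tau=0$ on $\Pi$, integrating $\partial_e^2g_\tau$ from $y$ to $\Pi$ gives $-\partial_eg_\tau(y)\le8b+CL^2\tau^{-3/2}$. Also $\nabla\ell\cdot y/|y|\le CT/R$. Hence the median $q$ of Lemma 2(b) is at most $8b+CL^2\tau^{-3/2}+CT^{-3}$. If $|y|\le R-1$, then $q=0$. In both cases Lemma 2(c) gives
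$$\operatorname{Med}f_\tau(y)\le f_{\tau+1}(y)+CL^2\tau^{-3/2}+CT^{-3}.\tag{1}$$

The restriction $\ell(y)\le5L^2$ holds whenever $\operatorname{Med}f_\tau(y)\ge-1$. The errors in (1) and in Lemma 1 add up to at most $CL^{-2}$ over $t$ rounds. By induction, after $j\le t$ rounds every negative sensor in $B(x,t-j)$ has $f_{\tau_0+j}\ge-CL^{-2}$. For $A\ge8+4/\alpha$ we have $g_{\tau_0+t}\le4L^{-2}$, so $\ell(x)\le CL^{-2}\le1/L$. ∎

**Proof (Theorem 1):** Take a large constant integer $L_0$ and set $L_{k+1}=L_k^{A^2+1}$. Let $k_*$ be the first index with $L_{k_*}\ge\ln(4N/\delta)$, and let $T=L_{k_*+1}$. This is at most a fixed power of $\ln(4N/\delta)$, so the hypotheses give $m\ge T^{C_0}$ and $R\ge T^4$. At most $N$ cubes of side $\sigma$ meet $\Omega$, so the placement is even except with probability $\delta/4$. Fix an even placement.

Let $a_0=\lambda/2$ for uniform noise and $a_0=1+\lambda/2$ otherwise. Put $t_0=2$ and
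$$a_{k+1}=a_k+2/L_k,\qquad t_{k+1}=t_k+L_k^A+(2L_k^A)^A .$$
For large $L_0$ we have $a_k<a_0+\lambda/2$ and $t_k\le L_k/4$. Call a cube of the unit grid *$k$-bad* if after round $t_k$ it contains a negative sensor with $y_1>a_k$. Let $\pi_k$ be the largest probability that a given cube is $k$-bad.

*The first two rounds.* If $0\le a\le2$ and $x_1\ge a+\lambda/4$, then at least a $\frac12+c$ fraction of the neighbors of $x$ have $y_1>a$. This is trivial when $x_1>3$, and otherwise follows from Lemma 2(a,b) with $p=-e_1$.

Consequently, for either kind of noise, the initial labels around a sensor with $x_1\ge a_0-\lambda/4$ have expected sum at least $c\gamma m$. By Hoeffding's inequality, that sensor is negative after round one with probability at most $e^{-c\gamma^2m}$. A cube can be $0$-bad only if at least $cm$ such sensors within distance $1$ of it are negative after round one. Markov's inequality gives $\pi_0\le Ce^{-c\gamma^2m}$. This is at most $e^{-1}L_1^{-d}$ when $\gamma^2m$ is a large enough constant.

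*From one scale to the next.* Fix $k\le k_*$ and a cube $Q$, and write $L=L_k$. Among the $k$-bad cubes within distance $L_{k+1}/4$ of $Q$, choose a maximal family whose centers are more than $3L/4$ apart. Suppose it has fewer than $L$ members. The balls of radius $L$ about their centers cover all these $k$-bad cubes.

Run $L^A$ more rounds, and consider a negative sensor $y$ within $(2L^A)^A$ of $Q$.

- If $B(y,L^A)$ misses the balls, Lemma 3 gives $y_1\le a_k+1/L$.
- Otherwise $y$ is within $2L^A$ of a center. Moreover $y_1\le a_k+L^A$, since otherwise Lemma 3 with $\ell\equiv1$ would make $y$ positive.

Now apply Lemma 3 with $2L^A$ in place of $L$ and $\ell(y)=y_1-a_k-1/L$. It shows that $Q$ is not $(k+1)$-bad.

Whether a cube is $k$-bad depends only on initial labels within distance $t_k\le L/4$ of it. These events are therefore independent for cubes separated as above, and
$$\pi_{k+1}\le(L_{k+1}^d\pi_k)^{L_k}.$$
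By induction, $\pi_{k+1}\le e^{-L_k}\le e^{-1}L_{k+2}^{-d}$. In particular $\pi_{k_*+1}\le\delta/(4N)$. A union bound over the occupied cubes and the two sides of the separator proves the theorem with $t=t_{k_*+1}$. ∎

### 3.2 Negative results for one round and for one dimension

Both repetition and the assumption $d\ge2$ are needed.

**Theorem 2.** *Let the noise be uniform, with $\gamma\le1/4$.*

*(a) Given the positions, a sensor with $n\ge1$ neighbors, all on its own side of the separator, is wrong after one round with probability at least $ce^{-C\gamma^2n}$.*

*(b) Let $d=1$, and let $m\to\infty$ with $\gamma^2m$ fixed. With probability bounded away from zero, a sensor at distance at least $5r$ from the separator and the endpoints is wrong after each of the first $m^{1/3}$ rounds.*

For small $r$, an even placement contains $cr^{-d}$ sensors as in (a) that are far from the separator, have disjoint neighborhoods, and have $n\le2m$. So one round needs $m\ge c\gamma^{-2}\ln(1/r)$ to reach the conclusion of Theorem 1 with $\delta=1/2$.

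**Proof:** (a) With fair coins, the wrong neighbors lead by between $1$ and $2\sqrt n$ with probability at least $c$. On this event, the likelihood ratio of the true law to the fair one is at least $e^{-C\gamma^2n-C\gamma\sqrt n}$.

(b) Put the sensor at $0$. With probability $1-o(1)$, the number of sensors in every subinterval of $[-4,4]$ is within $m^{3/5}$ of its mean. By Donsker's theorem, the excess of wrong over correct labels in $[-4,y]$, divided by $\sqrt m$, converges to a Brownian motion with constant drift. With positive probability that process rises by more than $1$ over every window of length $2$. All sensors in $[-3,3]$ are then wrong after round one.

If all sensors in $[-a,a]$ are wrong and $2\le a\le3$, the count estimate shows that those with $|x|\le a-m^{-1/3}$ are wrong one round later. Iterating proves the claim. ∎

### 3.3 Denoising with fewer than $1/\gamma^2$ neighbors

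**Theorem 3.** *Let $d\ge2$ and $2\le T\le m^c$. Condition on a sensor's position being farther than $(T+1)r$ from both the decision boundary and the unit sphere. The probability that it is wrong after $T$ rounds is at most*
$$C\exp\Big(-c\min\big\{\gamma\sqrt{m\ln T},\ \ln T\big\}\Big).$$

The decision boundary may have any shape. The bound can be small even when $\gamma^2m\to0$.

The plan is as follows. After one round, the wrong sensors lie where a centered Gaussian field exceeds a level $h\approx\gamma\sqrt m$. Later rounds apply a median filter to this field. If level $h$ survives for $T$ rounds, a random walk run backward along it finds large, nearly flat sheets. A positive sheet cannot cross a negative one, so by symmetry a positive sheet in a given place and direction has probability at most $1/2$. A concentration inequality then makes a sheet at level $h$ very unlikely. Lemmas 4–7 are proved in Appendix A.

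**A smooth median.** Let $\psi(s)=\sin(\pi s/2)$ for $|s|\le1$, and $\psi(s)=\operatorname{sign}s$ otherwise. For $v\in C^1(\mathbb R^d)$, let $Sv(x)$ be the root $a$ of
$$\int_B\psi\big((v(x+z)-a)/\kappa\big)\,dz=0.$$
At any root, $v$ takes the value $a$ in $B(x,1)$, so the derivative in $a$ is negative. Thus the root is unique and $Sv\in C^1$. The map $S$ is monotone and odd, and it commutes with isometries and with adding constants. The value $Sv(x)$ depends only on $v$ in $B(x,1)$. When $B(x,1)\subset\Omega$, we have $Sv(x)\ge\operatorname{Med}v(x)-\kappa$. Given $v_1$, we write $v_{t+1}=Sv_t$.

**The backward walk.** Fix $t\ge2$ and $x$. For $z\in B$ put
$$\phi(z)=\psi\Big(\frac{v_{t-1}(x+z)-v_t(x)}\kappa\Big),\qquad w(z)=\frac1\kappa\,\psi'\Big(\frac{v_{t-1}(x+z)-v_t(x)}\kappa\Big).$$
Differentiating $\int_B\phi=0$ in $x$ gives
$$\int_B\nabla\phi=\int_Bw(z)\,\nabla v_{t-1}(x+z)\,dz=\nabla v_t(x)\int_Bw.\tag{2}$$
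In particular, $\nabla v_t(x)$ is an average of $\nabla v_{t-1}$ over $B(x,1)$.

Suppose $p=|\nabla v_t(x)|>0$. Define
$$\nu=\frac{\nabla v_t(x)}p,\qquad Z=\int_B|\nabla\phi|,\qquad D=1-\frac1Z\Big|\int_B\nabla\phi\Big|,\qquad\Delta=D+\frac\kappa p .$$
We call $\Delta$ the *defect*. The walk steps from $(t,x)$ to $(t-1,x+\xi)$, where $\xi$ has density $|\nabla\phi|/Z$ on $B$. The gradient at the new point is nonzero, and the value of the field changes by at most $\kappa$.

Let $X_k,p_k,\nu_k,D_k,\Delta_k$ denote the position and these quantities after $k$ steps. By (2),
$$\mathbb E[\nu_{k+1}\mid X_k]=(1-D_k)\nu_k,\qquad\mathbb E\Big[\frac1{p_{k+1}}\,\Big|\,X_k\Big]\le\frac{1-D_k}{p_k}.\tag{3}$$
Jensen's inequality gives $\mathbb E\ln p_{k+1}\ge\mathbb E\ln p_k+\mathbb ED_k$. Also $\mathbb E[1/p_k]\le1/p_0$. So if $|\nabla v_1|\le\Lambda$ on $B(x,t)$, then
$$\sum_{k<t-1}\mathbb E\Delta_k\le\ln(\Lambda/p_0)+t\kappa/p_0.\tag{4}$$

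A step with small defect resembles a centered step in a hyperplane.

**Lemma 4.** *We have $|\mathbb E\xi|\le C\sqrt\Delta$ and $\int_B|\phi(z)-\operatorname{sign}(z\cdot\nu)|\,dz\le C\sqrt\Delta$. Moreover, $\xi$ can be coupled with a uniform point $U$ of the disc $B\cap\nu^\perp$ so that $\mathbb E|\xi-U|\le C\Delta^{1/4}$.*

Let $\theta>0$, let $\nu$ be a unit vector, and let $n<t$. Call $(t,x)$ *$(n,\nu)$-flat for $v$* if $\nabla v_t(x)\ne0$ and the walk from $(t,x)$ satisfies
$$|\nu_0-\nu|\le\theta\qquad\text{and}\qquad\sum_{k<n}\mathbb E\Delta_k\le\theta^2.$$
The next lemma fixes $\theta$. It says that nearby sheets in different directions must meet.

**Lemma 5.** *There are $\theta>0$ and $n_0$, depending only on $d$, with the following property. Let $n\ge n_0$, $|\nu\cdot\nu'|\le1/\sqrt2$ and $|x-x'|\le\theta\sqrt n$. Suppose $(t,x)$ is $(n,\nu)$-flat for $v$, and $(t,x')$ is $(n,\nu')$-flat for $v'$. Then there are $k\le n$ and $y\in B(x,k)\cap B(x',k)$ such that*
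$$v_{t-k}(y)\ge v_t(x)-n\kappa\qquad\text{and}\qquad v'_{t-k}(y)\ge v'_t(x')-n\kappa .$$

**The Gaussian field.** Move the origin to the sensor of Theorem 3. Let $g$ be the function that takes an independent standard normal value $g_j$ on each cell of the grid of side $1/T$. Put
$$u_1(x)=(T^d/|B|)^{1/2}\int_{B(x,1)}g,\qquad u_{t+1}=Su_t .$$
The field $u_1$ is $C^1$, because spheres meet cell faces in sets of zero surface measure. Its law is invariant under integer translations, signed permutations of the coordinates, and negation.

**Lemma 6.** *In the setting of Theorem 3, let $T$ be large and let $(\ln T)^{-1/2}\le h\le\min\{\gamma\sqrt m,\sqrt{\ln T}\}$. The sensors can be coupled with $u_1$ so that the following hold with probability at least $1-4/T$:*

- *the placement is even on $B(0,T+1)$;*
- *$|\nabla u_1|\le\Lambda$ on $B(0,2T)$;*
- *all but at most $\sigma m$ of the sensors in $B(0,T-1)$ that are wrong after round one satisfy $u_1\ge h$.*

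**Lemma 7.** *Let $F$ be a real functional with $|F(u)-F(u')|\le\sup_K|u-u'|$ for some bounded set $K$. Let $\bar F$ be the average of $F(u_1(\cdot+z))$ over $M\ge2$ distinct points $z\in\mathbb Z^d$. If $\mathbb P[\bar F\le a_0]\ge1/2$, then for all $a\ge0$,*
$$\mathbb P[\bar F\ge a_0+a]\le Ce^{-ca\sqrt{\ln M}}.$$
*The constants do not depend on $K$ or $T$.*

Together, Lemmas 5 and 7 show that sheets at a positive level are rare.

**Lemma 8.** *Fix $T^{1/3}\le n<t\le T$, a unit vector $\nu$, a point $z\in\mathbb Z^d$ and $a\ge0$. Let $\rho=\theta\sqrt n/6$. The probability that $u$ has an $(n,\nu)$-flat point $(t,x)$ with $|x-z|\le\rho$ and $u_t(x)\ge a$ is at most $Ce^{-ca\sqrt{\ln T}}$.*

**Proof:** We may take $z=0$. For a continuous function $f$, define
$$F_{\nu,\rho}(f)=\sup\big\{v_t(x):\ |x|\le\rho,\ \ v_1\in C^1,\ \ v_1\le f\text{ on }B(x,t),\ \ (t,x)\text{ is }(n,\nu)\text{-flat for }v\big\}.$$
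Steep affine functions with normal $\nu$ are flat, so the set is nonempty. It is bounded above by the maximum of $f$ on $B(0,t+\rho)$. The functional is monotone and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm on that ball.

The average of $(\nu\cdot\nu')^2$ over signed permutations $\nu'$ of $\nu$ is $1/d$. Choose one with $|\nu\cdot\nu'|\le1/\sqrt2$. Take any competitors $v$ for $F_{\nu,3\rho}(u_1)$ and $v'$ for $F_{\nu',3\rho}(-u_1)$. At the point $y$ given by Lemma 5, monotonicity and locality yield $v_{t-k}(y)\le u_{t-k}(y)$ and $v'_{t-k}(y)\le-u_{t-k}(y)$. Hence
$$F_{\nu,3\rho}(u_1)+F_{\nu',3\rho}(-u_1)\le2n\kappa .$$
The two terms have the same law, so $\mathbb P[F_{\nu,3\rho}(u_1)\le n\kappa]\ge1/2$.

Let $\bar F$ be the average of $F_{\nu,2\rho}$ over integer translations of length at most $\rho$. There are at least $T^{c}$ of these, and
$$F_{\nu,\rho}(u_1)\le\bar F\le F_{\nu,3\rho}(u_1).$$
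Apply Lemma 7 with $a_0=n\kappa\le T^{-2}$. ∎

**Proof (Theorem 3):** Let $h=\min\{\gamma\sqrt m,\sqrt{\ln T}\}$. We must bound the probability by $Ce^{-ch\sqrt{\ln T}}$. We may assume that $T$ is large and $h\ge(\ln T)^{-1/2}$, since otherwise the bound is trivial. The failure probability $4/T$ in Lemma 6 is within the bound.

Suppose the conclusions of Lemma 6 hold and the sensor is wrong after round $T$. By (2), every $u_t$ with $t\le T$ is $\Lambda$-Lipschitz on $B(0,T)$. By Lemma 1 and induction, for $t\ge2$ every sensor in $B(0,T-t)$ that is wrong after round $t$ has $u_t\ge h-3t\kappa$. Hence $u_T(0)\ge h/2$.

First suppose that $u_T\ge h/4$ throughout $B(0,T^{1/4})$. Then the average of $u_T$ over the integer points of that ball is at least $h/4$. This average has a symmetric law, so Lemma 7 bounds the probability of this case.

Otherwise, the mean value theorem gives $x\in B(0,T^{1/4})$ with $u_T(x)\ge h/4$ and $|\nabla u_T(x)|\ge1/T$. Fix the field and run the walk from $(T,x)$. Expectations below are over the walk only. By (4), its total expected defect is at most $C\ln T$.

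Call the powers of two in $[\sqrt T,T/4]$ *scales*. For each scale $n$ put
$$e_n=\sum_{k<2n}\sqrt{(k+1)/n}\ \mathbb E\Delta_k .$$
Summing a geometric series gives $\sum_ne_n\le C\ln T$. There are at least $c\ln T$ scales, so at least half of them have $e_n\le C_1$, for a constant $C_1$.

Fix such a scale. Split the displacement of the walk into a martingale and a drift. Lemma 4 and the inequality $\sqrt{\Delta_i}\le\sqrt{i+1}\,\Delta_i+1/\sqrt{i+1}$ give, for $k\le2n$,
$$\mathbb E|X_k|\le T^{1/4}+\sqrt{2n}+C\sum_{i<2n}\mathbb E\sqrt{\Delta_i}\le C\sqrt n .$$
Also $\sum_{n\le k<2n}\mathbb E\Delta_k\le C_1$. Divide $[n,2n)$ into $J$ equal windows, where $J\ge4C_1/\theta^2$ is a constant power of two. Some window, starting at $k$ say, has expected defect at most $\theta^2/4$.

By Markov's inequality, with positive probability both $|X_k|\le C\sqrt n$ and the expected defect of the window given $X_k$ is at most $\theta^2$. Then $(T-k,X_k)$ is $(n/J,\nu)$-flat for some $\nu$ in a fixed $\theta$-net of the sphere. The value of the field there is at least $h/4-T\kappa\ge h/5$.

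Let $E_n$ be the event, concerning the field alone, that such a flat point exists at scale $n$. It is covered by a bounded number of events of the kind in Lemma 8: one for each window, each net direction, and each ball in a cover of $B(0,C\sqrt n)$. So $\mathbb P[E_n]\le Ce^{-ch\sqrt{\ln T}}$. In the present case $E_n$ occurs for at least half of the scales. By Markov's inequality, this has probability at most $2\max_n\mathbb P[E_n]$. ∎

**Corollary 1.** *Let $d\ge2$, let the target be any linear separator, and let $\epsilon\le1/2$. Suppose $K=\min\{1/r,1/\gamma\}\ge\epsilon^{-C}$ and*
$$N\ge\frac{C\ln^2(1/\epsilon)}{r^d\gamma^2\ln K}.$$
*Then after $\lfloor K^c\rfloor$ rounds the expected fraction of wrong sensors is at most $\epsilon$.*

**Proof:** We have $m\ge K^2/\ln K\ge K$, so Theorem 3 applies with $T=\lfloor K^c\rfloor$ for a small $c\le1/2$. The positions it excludes have mass $O(Tr)=O(K^{-1/2})\le\epsilon/2$. For large $C$, both $\gamma\sqrt{m\ln T}$ and $\ln T$ are large multiples of $\ln(1/\epsilon)$. So a sensor at any other position is wrong with probability at most $\epsilon/2$. ∎

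## 4 Active learning after denoising

Corollary 1 lets the center use any active learner designed for noise-free labels. Suppose the learner draws at most $n$ unlabeled uniform points and succeeds with probability $1-\delta$, where $\delta\le1/2$. Apply the corollary with $\epsilon=\delta/n$ and give the learner the first $n$ sensors. Their positions are independent and uniform, and with probability at least $1-\delta$ all their labels are correct. The learner therefore succeeds with probability at least $1-2\delta$, using no additional queries.

For margin-based learners such as [2], $n$ is polynomial in the accuracy and confidence parameters. For any fixed accuracy and confidence, the center thus attains its noise-free query complexity with $o(1/\gamma^2)$ neighbors per sensor as $r,\gamma\to0$.

## 5 Discussion

Repeated best response pools evidence from beyond a sensor's own neighborhood, although each sensor stores only one bit. This is enough to remove the logarithm from the guarantee of [1] for every sensor outside a thin band. For most sensors it also overcomes the $1/\gamma^2$ requirement of a single vote.

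We have not proved that *every* sensor outside a thin band is corrected when $\gamma^2m$ is small. The multiscale argument would need a failure probability that is a large inverse power of the range of dependence, and Theorem 3 gives less. Coarsening heuristics [13] also suggest that $\gamma^{-2+c}$ neighbors should suffice, whereas our saving is logarithmic. Finally, our analysis is synchronous, and it remains open whether random-order updates achieve the same savings.

## References

[1] M.-F. Balcan, C. Berlind, A. Blum, E. Cohen, K. Patnaik, L. Song. Active learning and best-response dynamics. NIPS 2014. arXiv:1406.6633.

[2] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

[3] E. Mossel, J. Neeman, O. Tamuz. Majority dynamics and aggregation of information in social networks. arXiv:1207.0893.

[4] Y. Kanoria, A. Montanari. Majority dynamics on trees and the dynamic cavity method. arXiv:0907.0449.

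[5] G. Goel, A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957.

[6] L. R. Fontes, R. Schonmann, V. Sidoravicius. Stretched exponential fixation in stochastic Ising models at zero temperature. *Comm. Math. Phys.*, 2002.

[7] R. Morris. Zero-temperature Glauber dynamics on $\mathbb Z^d$. *Probab. Theory Related Fields*, 2011.

[8] M. Bierwirth, J. Lengler. Stable boundaries of opinion dynamics in heterogeneous spatial complex networks. arXiv:2603.09485.

[9] B. Merriman, J. Bence, S. Osher. Motion of multiple junctions: a level set approach. *J. Comput. Phys.*, 1994.

[10] T. Laux, J. Lelmi. Large data limit of the MBO scheme for data clustering: convergence of the dynamics. arXiv:2209.05837.

[11] F. Krämer, T. Laux. Strong convergence of continuous median filter scheme. arXiv:2610.08484.

[12] M. Hairer, K. Lê, T. Rosati. The Allen–Cahn equation with generic initial datum. arXiv:2201.08426.

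[13] A. J. Bray. Theory of phase-ordering kinetics. *Adv. Phys.*, 1994.

[14] K. Ecker, G. Huisken. Mean curvature evolution of entire graphs. *Ann. of Math.*, 1989.

[15] R. Neel. A martingale approach to minimal surfaces. *J. Funct. Anal.*, 2009.

[16] T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 1986.

[17] M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.

[18] D. Cordero-Erausquin, M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. *Geometric Aspects of Functional Analysis*, 2012.

[19] I. Benjamini, G. Kalai, O. Schramm. First passage percolation has sublinear distance variance. *Ann. Probab.*, 2003.

[20] M. Benaïm, R. Rossignol. Exponential concentration for first passage percolation through modified Poincaré inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2008.

[21] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.

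[22] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

## A Additional Proofs

### Proof of Lemma 4

The claims are trivial unless $\Delta$ is below a small constant, so assume it is. Write $z=(y,s)$ with $s=z\cdot\nu$. Let $\ell(y)=\sqrt{1-|y|^2}$, and let $J(y)=\phi(y,\ell)-\phi(y,-\ell)\in[-2,2]$.

By (2), $(1-D)Z=\int_B\partial_s\phi=\int J\,dy$. Hence $Z\le C$ and $\int_B(|\nabla\phi|-\partial_s\phi)=DZ$. The function $E=\big|\nabla\phi-|\nabla\phi|\nu\big|$ dominates both $|\nabla_y\phi|$ and $(\partial_s\phi)_-$. By Cauchy–Schwarz, and by (2) together with $1-|\psi|\le\psi'$,
$$\int_BE\le Z\sqrt{2D}\le C\sqrt\Delta,\qquad\int_B(1-|\phi|)\le\kappa\int_Bw\le\frac{\kappa Z}p\le C\Delta .$$

*The shape of $\phi$.* Let $\bar\phi(s)$ be the mean of $\phi$ on the slice of $B$ at height $s$, and let $A(s)$ be the area of that slice. The $L^1$ Poincaré inequality on each slice gives $\int_B|\phi-\bar\phi|\le C\int_BE$. Write $\bar\phi(s)$ as the mean of $\phi(y\sqrt{1-s^2},s)$ over $|y|<1$ and differentiate. This gives
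$$A(s)\,(\bar\phi'(s))_-\le\frac2{\sqrt{1-s^2}}\int_{\text{slice}}E .$$
The function $G(s)=\bar\phi(0)+\int_0^s(\bar\phi')_+$ is nondecreasing. Since $A$ decreases in $|s|$,
$$\int A\,|G-\bar\phi|\,ds\le\int(1-|s|)\,A\,(\bar\phi')_-\,ds\le2\int_BE .$$

With the convention $\operatorname{sign}0=1$, we have $|\phi-\operatorname{sign}G|\le2|\phi-G|+(1-|\phi|)$. So $\phi$ is within $C\sqrt\Delta$ in $L^1(B)$ of $\operatorname{sign}(s-a)$ for some $a$. The $L^1$ distance from $\operatorname{sign}(s-a)$ to $\operatorname{sign}s$ equals $|\int_B\operatorname{sign}(s-a)|$. This is at most $C\sqrt\Delta$ because $\int_B\phi=0$. The second claim follows.

*The law of $\xi$.* Integration by parts along a chord gives
$$\int_{-\ell}^{\ell}|s|\,\partial_s\phi\,ds+\ell(2-J)=\int_{-\ell}^\ell|\phi-\operatorname{sign}s|\,ds .$$
Integrating over $y$, we obtain
$$\int_B|s||\nabla\phi|+\int\ell(2-J)\,dy\le C\sqrt\Delta.$$
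Both terms are nonnegative. Treating the region $\ell<\Delta^{1/4}$ separately gives $\int(2-J)\,dy\le C\Delta^{1/4}$. Therefore $Z\ge c$ and $\mathbb E|\xi\cdot\nu|\le C\sqrt\Delta$.

Since $\int|\nabla\phi|\,ds$ differs from $J$ by $DZ$ in $L^1(dy)$, the $y$-marginal of $\xi$ is within $C\Delta^{1/4}$ of uniform in total variation. This gives the coupling.

*The tangential drift.* For a unit vector $e\perp\nu$, the field $(z\cdot e)\nu-(z\cdot\nu)e$ is divergence-free and tangent to $\partial B$. Hence $\int_B(z\cdot e)\,\partial_s\phi=\int_Bs\,\partial_e\phi$, which is at most $\int_BE$ in absolute value. It follows that $|\mathbb E\,\xi\cdot e|\le Z^{-1}\int_BE+D\le C\sqrt\Delta$. ∎

### Proof of Lemma 5

**Step 1: a potential function.** We construct a constant $a\in(0,1)$ and a function $W$ that is homogeneous of degree $a$, and smooth and positive away from $0$, with the following property. For every $z\ne0$ there is a coupling of uniform points $U\in B\cap\nu^\perp$ and $U'\in B\cap\nu'^\perp$ such that $\Xi=U-U'$ satisfies
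$$\mathbb E\,\nabla^2W(z)(\Xi,\Xi)\le-c|z|^{a-2}.\tag{5}$$

Let $e\perp\nu$ and $e'\perp\nu'$ be unit vectors in the span of $\nu$ and $\nu'$. Write $z=\alpha e+\beta e'+\zeta$, with $\zeta$ orthogonal to that span. These coordinates have bounded distortion, since $|e\cdot e'|\le1/\sqrt2$. Put $\|z\|=(\alpha^4+\beta^4+|\zeta|^4)^{1/4}$.

Fix a smooth function $\chi\ge0$ that is constant near $0$ and has $\chi(s)=s$ for $s\ge1$. For a large constant $K$ and a small constant $\mu$, define
$$V(z)=\|z\|+K\mu\|z\|\,\chi\Big(\frac{|\zeta|}{\mu\|z\|}\Big).$$
We show that $\mathbb E\,\nabla^2\ln V(\Xi,\Xi)\le-c$ on $\|z\|=1$. Then $W=V^a$ satisfies (5) for small $a$, because $\nabla^2W=aW(\nabla^2\ln V+a\,\nabla\ln V\otimes\nabla\ln V)$.

Write $U=U_1e+U_\perp$, and take $U'=\mp U_1e'+U'_\perp$, with the upper sign when $\alpha\beta\ge0$. The choice of $U'_\perp$ depends on $|\zeta|$.

*Case $|\zeta|>\mu$.* Let $U_\perp'$ be the reflection of $U_\perp$ in $\zeta^\perp$. With $\hat\zeta=\zeta/|\zeta|$,
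$$\Xi=U_1(e\pm e')+2(U\cdot\hat\zeta)\hat\zeta.$$
Here $V=\|z\|+K|\zeta|$, and $|\zeta|$ is locally linear in the direction $\Xi$. So $\nabla^2V(\Xi,\Xi)\le C$ and $\partial_{\hat\zeta}V\ge K$. The variables $U_1$ and $U\cdot\hat\zeta$ are uncorrelated and have variance $1/(d+1)$. Therefore
$$V^2\,\mathbb E\,\nabla^2\ln V(\Xi,\Xi)\le C(1+K)-\frac{4K^2}{d+1}.$$
Fix $K$ so that this is negative. The choice does not depend on $\mu$.

*Case $|\zeta|\le\mu$.* This is the only case when $d=2$. Take $U'_\perp=U_\perp$, so that $\Xi=U_1(e\pm e')$. At $\zeta=0$, the second derivative of $\ln\|z\|$ along $e\pm e'$ is
$$3(\alpha^2+\beta^2)(\alpha^4+\beta^4)-4(|\alpha|^3+|\beta|^3)^2 .$$
By symmetry assume $|\beta|=b|\alpha|$ with $b\le1$. The expression then equals $-\alpha^6(1-3b^2+8b^3-3b^4+b^6)$. The bracket is at least $1-3b^2+5b^3\ge21/25$.

For $|\zeta|\le\mu$, the function $V-\|z\|$ and its first two derivatives in $(\alpha,\beta)$ are $O(K\mu)$. So the strict negativity persists for small $\mu$. This proves (5).

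**Step 2: bad steps are rare.** Let $X_k,X_k'$ be the two walks, and let $Y_k=X_k-X'_k$. We couple them one step at a time, so that each keeps its own transition law given the joint past. Call $k$ *good* if $\Delta_k$, $\Delta_k'$, $|\nu_k-\nu|^2$ and $|\nu'_k-\nu'|^2$ are all at most $\theta$, and *bad* otherwise.

By (3), $\frac12|\nu_k-\nu|^2-\sum_{i<k}\Delta_i$ is a supermartingale. By flatness and optional stopping, $|\nu_k-\nu|^2$ exceeds $\theta$ at some $k<n$ with probability at most $3\theta$. By Markov's inequality, $\Delta_k$ does so with probability at most $\theta$. The same holds for the other walk. So under any such coupling, all $k<n$ are good with probability at least $1-8\theta$.

**Step 3: the walks approach each other.** At a good $k$, take the pair $(U,U')$ of Step 1 for $z=Y_k$. By Lemma 4, the two steps can be coupled to it so that
$$\mathbb E|\xi-U|+\mathbb E|\xi'-U'|\le C\theta^{1/4}.$$
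Let $\rho_0$ be a large constant. If $|Y_k|\ge\rho_0$ and $\theta$ is small, then Taylor's theorem, Lemma 4 and (5) give, conditionally on the past,
$$\begin{aligned}\mathbb E[W(Y_{k+1})-W(Y_k)]&\le C|Y_k|^{a-1}\big(\sqrt{\Delta_k}+\sqrt{\Delta_k'}\big)-\big(c-C\theta^{1/4}-C/\rho_0\big)|Y_k|^{a-2}\\&\le C|Y_k|^a(\Delta_k+\Delta_k')-c'|Y_k|^{a-2}.\end{aligned}$$

Let $\tau$ be the first $k$ such that $k$ is bad, or $|Y_k|\notin(\rho_0,\sqrt n)$, or $k\ge n/2$. Sum up to $\tau$, using flatness and $|Y_0|\le\theta\sqrt n$:
$$\mathbb EW(Y_\tau)+c'n^{a/2-1}\,\mathbb E\tau\le C\theta^an^{a/2}.$$
So the events $|Y_\tau|\ge\sqrt n$ and $\tau\ge n/2$ each have probability $O(\theta^a)$. By Step 2, for small $\theta$ we have $|Y_\tau|\le\rho_0$ with probability at least $1/2$.

**Step 4: the sheets overlap.** Two concentric unit half-balls with normals $\nu$ and $\nu'$ share volume at least $|B|/8$. Fix a constant $\iota\in(0,1)$ so that they share at least $|B|/16$ whenever their centers are within $\iota$.

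On the event $|Y_\tau|\le\rho_0$, write $-Y_\tau=k_0(b-b')$, where $b\perp\nu$, $b'\perp\nu'$, $|b|,|b'|\le1/2$, and $k_0$ is a constant integer. After time $\tau$, run the walks independently. By Lemma 4, for small $\theta$ and at a good time, the two steps land within $\iota/(2k_0)$ of $b$ and $b'$ with probability at least a constant $c_1$ that does not depend on $\theta$.

Take $n_0>2k_0+2$ and $8\theta<c_1^{k_0}/2$. With probability at least $c_1^{k_0}/2-8\theta>0$, the time $j=\tau+k_0<n$ is good and $|Y_j|\le\iota$. Fix such an outcome.

By Lemma 4, $v_{t-j-1}>v_{t-j}(X_j)$ on the half-ball at $X_j$ with normal $\nu$, apart from a set of volume $C\sqrt\theta$. The same holds for $v'$ at $X_j'$ with normal $\nu'$. For small $\theta$, some point $y$ in both half-balls satisfies both inequalities. Since $v_{t-j}(X_j)\ge v_t(x)-j\kappa$, and likewise for $v'$, the lemma holds with $k=j+1$. ∎

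### Proof of Lemma 6

Evenness fails with probability at most $1/T$. So does the gradient bound, because $|\nabla u_1(x)|\le CT^{d/2}\max|g_j|$, where the maximum is over the cells meeting $B(x,1)$.

Fix an even placement. Give sensor $i$ a vote $b_i=\pm1$, independently of the others, so that $\mathbb Eb_i=-2h/\sqrt m$ and every initially wrong sensor has $b_i=1$. This is possible because $h\le\gamma\sqrt m$. Let $V(x)$ be the sum of the votes of the neighbors of $x$. A sensor $x\in B(0,T-1)$ that is wrong after round one has $V(x)\ge0$.

*Replacing sensors by cells.* Let $S_j$ be the sum of the votes in cell $j$ of the grid of side $1/T$. Let $k_j(x)$ be the fraction of that cell's volume lying in $B(x,1)$, and put $\tilde V(x)=\sum_jk_j(x)S_j$.

The difference $V(x)-\tilde V(x)$ involves only $x$ itself and the at most $Cm/T$ sensors in cells meeting $\partial B(x,1)$. Its coefficients lie in $[-1,1]$, and its mean is $O(h\sqrt m/T)$. By Hoeffding's inequality, it exceeds $T^{-1/4}\sqrt m$ with probability at most $e^{-c\sqrt T}$. By Markov's inequality, with probability at least $1-1/T$ this happens for at most $\sigma m$ of the $O(T^dm)$ sensors in $B(0,T-1)$.

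*Replacing cells by Gaussians.* We use the following case of the $L^1$ Berry–Esseen theorem [21]. A sum of i.i.d. $\pm1$ variables can be coupled with a normal variable of the same mean and variance so that their expected distance is at most an absolute constant.

Each cell meeting $B(0,T)$ holds $(1\pm\sigma)\bar n$ sensors, where $\bar n=mT^{-d}/|B|$. Coupling independently in each cell gives
$$\mathbb E\big|S_j+2h\bar n/\sqrt m-\sqrt{\bar n}\,g_j\big|\le C\sigma\sqrt m .$$
There are $O(T^{2d})$ such cells. So with probability at least $1-1/T$, these errors sum to at most $\sqrt m/T$. In that case
$$\tilde V(x)\le\sqrt m\,\big(u_1(x)-2h+1/T\big)\qquad\text{throughout }B(0,T-1).$$
Apart from the $\sigma m$ exceptions, every wrong sensor in this ball therefore has $u_1(x)\ge2h-2T^{-1/4}\ge h$. ∎

### Proof of Lemma 7

Both $F(u_1)$ and $\bar F$ are Lipschitz functions of finitely many $g_j$. For $i\in\mathbb Z^d$, let $\nabla_i$ denote the gradient in the variables belonging to the unit cube $i+[0,1]^d$.

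Consider a perturbation of $(g_j)$ that has Euclidean norm at most $1$ in every unit cube. By Cauchy–Schwarz, it changes $u_1$ uniformly by at most $C_2=3^d|B|^{-1/2}$. By duality, $\sum_i|\nabla_iF|\le C_2$ almost everywhere, and the same holds for $\bar F$. By translation invariance,
$$\mathbb E|\nabla_i\bar F|\le\frac1M\sum_z\mathbb E|\nabla_{i-z}F|\le\frac{C_2}M .$$

For $b\ge a_0$ and $s>0$, let $f=\min\{\max\{\bar F,b\},b+s\}$ and $G_i=|\nabla_if|/C_2$. Then $\sum_iG_i\le\mathbf 1\{\bar F\ge b\}$ and $\mathbb EG_i\le1/M$.

Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup. We use the standard variance identity and Nelson's hypercontractive inequality [22]:
$$\operatorname{Var}f=2\int_0^\infty e^{-2\tau}\,\mathbb E|P_\tau\nabla f|^2\,d\tau,\qquad\|P_\tau G\|_2\le\|G\|_{1+e^{-2\tau}}.$$
Since $0\le G_i\le1$ and $2/(1+e^{-2\tau})=1+\tanh\tau$, we get $\|P_\tau G_i\|_2^2\le M^{-\tanh\tau}\,\mathbb EG_i$. Using $e^{-2\tau}\le(\tanh\tau)'$, it follows that
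$$\operatorname{Var}f\le2C_2^2\,\mathbb P[\bar F\ge b]\int_0^\infty e^{-2\tau}M^{-\tanh\tau}\,d\tau\le\frac{2C_2^2}{\ln M}\,\mathbb P[\bar F\ge b].$$

On the other hand, $\operatorname{Var}f\ge\frac12s^2\,\mathbb P[\bar F\ge b+s]$, because $\mathbb P[\bar F\le b]\ge1/2$. With $s=3C_2/\sqrt{\ln M}$, these bounds give
$$\mathbb P[\bar F\ge b+s]\le\tfrac12\,\mathbb P[\bar F\ge b].$$
Iterating from $b=a_0$ proves the lemma. ∎
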